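\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\NOR}{\mathrm{NOR}}

\title{Can the Best Window Be Learned?\\ The Price of Tuning Sliding-Window Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of competing with the best window size of the sliding window-upper confidence bound (\texttt{SW-UCB}) algorithm. The Bandit-over-Bandit framework of Cheung, Simchi-Levi, and Zhu competes with the best window when \texttt{SW-UCB} is restarted every $H$ rounds, at an overhead of order $\sqrt{HT}$ over $T$ rounds. We show that no policy can remove the restarts or reduce this order, even against an oblivious adversary. With two arms and any two windows above a logarithmic length, every policy has linear dynamic regret on a noiseless instance where one of the windows has none. With restarts, the minimax overhead for two windows is $\Theta(\sqrt{HT})$. We then turn to unit Gaussian noise, a variation budget $B_T$, and $d\ge\mathrm{polylog}(T)$ arms of varying availability. There, every policy incurs the full minimax dynamic regret $\widetilde\Omega(d^{1/3}B_T^{1/3}T^{2/3})$ on an instance where some window incurs at most $1$. The reason is that a sliding-window bandit algorithm does not forget. An observation leaves the window, but the actions it caused decide which observations replace it.
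\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a decision-maker (DM) who faces a bandit problem with drifting rewards. She has settled on the \texttt{SW-UCB} algorithm \citep{GM11,CSZ}, which acts optimistically on the last $w$ observations, and it remains to choose $w$. Three features of the problem complicate this choice:
\begin{itemize}
\item \emph{Instance Dependence:} the best window depends on the whole path of the rewards. It need not be the window that optimizes a worst-case bound.
\item \emph{Counterfactual Evaluation:} while one window is in use, the DM does not see what another would have earned.
\item \emph{Self-Selected Data:} the contents of the window were chosen by the algorithm, on the basis of earlier contents.
\end{itemize}
\begin{example}[Choosing a Look-Back Period]
A seller can set prices from last week's sales or from last month's. She would like to finish the year with nearly the revenue of the better rule.
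\end{example}
\begin{example}[Manual Overrides]
An operator overrides one decision of an advertising system that keeps a day of data. He expects the effect of the override to fade within a few days.
\end{example}

With full feedback, both wishes are granted. Every window can be simulated, exponential weights competes with the best one in a set $J$ at a cost of $O(\sqrt{T\ln|J|})$ \citep{CBL06}, and an override leaves no trace. With bandit feedback, \citet{CSZ} introduced the Bandit-over-Bandit (\texttt{BOB}) framework. It restarts \texttt{SW-UCB} every $H$ rounds and lets EXP3 select the window of each block. The cost is $\widetilde O(\sqrt{|J|HT})$, which produces the $T^{3/4}$ term in their dynamic regret bound, and the benchmark is the \emph{restarted} algorithm. Their Remark 7 explains why their analysis needs the restarts.

Later algorithms removed the $T^{3/4}$ term from the worst-case bound \citep{AGO19,CLLW19,WL21}. They match the best \emph{guarantee} that any window has. To our knowledge, it has not been asked whether a policy can match what the best window actually \emph{earns}, or whether the restarts and the overhead of \texttt{BOB} are necessary for doing so. We answer both questions, for arbitrary policies that know the code of \texttt{SW-UCB}.
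\begin{itemize}
\item Without restarts, the best window cannot be learned. With two arms and two windows, even $w$ and $w+1$, every policy has dynamic regret at least $T/20$ on an instance where one of the windows has zero (Theorem \ref{thm:two}). Overriding one action of \texttt{SW-UCB} can raise its dynamic regret from zero to $T/10$ (Corollary \ref{cor:override}).
\item With restarts, \texttt{BOB} is an optimal tuner. The minimax overhead for two windows is $\Theta(\sqrt{HT})$, with no logarithmic gap (Theorem \ref{thm:restart}).
\item These two results use noiseless rewards of high precision, but the obstacle survives unit Gaussian noise and a small variation budget. For a broad class of sliding-window index policies with time-varying decision sets, competing with the best window is as hard as competing with the dynamic optimum, up to logarithmic factors (Theorem \ref{thm:noise} and Corollary \ref{cor:budget}). The proof makes the index policy evaluate a Boolean circuit.
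\end{itemize}

Section \ref{sec:related} reviews the literature and Section \ref{sec:model} sets up the problem. Sections \ref{sec:two}, \ref{sec:restart}, and \ref{sec:noise} present the three results, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Related Works}\label{sec:related}
\subsection{Bandits in Drifting Environments}
\citet{BGZ14} identified the minimax dynamic regret $\widetilde\Theta(d^{1/3}B_T^{1/3}T^{2/3})$ for $d$ arms and variation budget $B_T$. \citet{CSZ} showed that \texttt{SW-UCB} attains it, and proposed \texttt{BOB} for unknown $B_T$. The framework has since been used to tune many other algorithms, for example by \citet{ZZJZ20} and \citet{CWZZ21}. Optimal rates without knowledge of the non-stationarity are due to \citet{AGO19}, \citet{CLLW19}, and \citet{WL21}. Recent work treats general time-varying decision sets \citep{HYZZ26} and switching regret against oblivious adversaries \citep{Z26}. These results bound regret by a measure of non-stationarity. They do not compare it with the regret of a given window on the same instance.

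\subsection{Competing with Bandit Algorithms}
Two lower bounds are closest to ours. \citet{ALNS17} constructed a pair of base algorithms such that one has constant regret while every master combining them has linear regret. They regard such examples as pathological, and exclude them by a stability condition. \citet{FKT14} studied finite-state reference policies. They constructed three that force regret $\Omega(T/\log^{3/2}T)$, and proved that sublinear regret is achievable for any fixed number of policies and states. In other directions, \citet{MZ21} ruled out optimal adaptation to the number of switches against an adaptive adversary, and \citet{SS25} showed that consistent hyperparameter selection can fail in stationary bandits.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|}
\hline
&Benchmark&Cost of competing\\ \hline
\citet{ALNS17}&two purpose-built algorithms&$\Omega(T)$\\
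\citet{FKT14}&three purpose-built policies&$\Omega(T/\log^{3/2}T)$\\
\citet{CSZ}&restarted \texttt{SW-UCB}&$\widetilde O(\sqrt{HT})$\\ \hline
Theorem \ref{thm:two}&\texttt{SW-UCB}, two windows, no noise&$\Theta(T)$\\
Theorem \ref{thm:restart}&the same, restarted&$\Theta(\sqrt{HT})$\\
Corollary \ref{cor:budget}&\texttt{SW-UCB}, all windows, unit noise&$\widetilde\Theta(d^{1/3}B_T^{1/3}T^{2/3})$\\ \hline
\end{tabular}
\caption{The cost of competing with the best of several bandit algorithms.}
\end{table}

\subsection{Further Contrasts to Existing Works}
In the two closest lower bounds, the reference algorithms are designed for the proof. Here the algorithm is given, and it was designed to discard its past. Only the environment is ours to choose. \citet{MT25} also tailor instances to \texttt{SW-UCB}, in order to make it fail, whereas ours make it flawless.

We borrow from \citet{FKT14} the idea of writing a policy's next action into the reward of its current one. The masking in Section \ref{sec:two} is a real-valued version of the one-time pad \citep{S49}. Section \ref{sec:restart} uses the coin-tossing lower bound for expert advice \citep{CBL06}. Section \ref{sec:noise} uses the change of measure of \citet{ACFS02} and the contraction of convolutions on a finite group \citep{D88}.

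\section{Problem Formulation}\label{sec:model}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $x\vee y=\max\{x,y\}$, and $L=\lceil\log_2T\rceil$. The total variation distance between laws $P$ and $Q$ is $\frac12\|P-Q\|_1$, and $\Unif$ is the uniform law on the relevant finite set. A tilde on $O$, $\Omega$, or $\Theta$ hides powers of $L$.

\subsection{Learning Protocol}
An \emph{instance} $I$ consists of nonempty decision sets $D_t\subseteq[d]$ and mean vectors $\theta_t\in[-1,1]^d$ for $t\in[T]$, all fixed in advance. In round $t$ the DM sees $D_t$, plays $X_t\in D_t$, and observes $Y_t=\theta_t(X_t)+\eta_t$. The $\eta_t$ are independent $N(0,\sigma^2)$ variables. Identifying arm $i$ with the $i$th basis vector makes this a special case of the linear model of \citet{CSZ}, under their Assumption 1. The dynamic regret of a non-anticipatory, possibly randomized policy $\pi$ and the variation of $I$ are
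\[
\R(\pi,I)=\Ex\sum_{t=1}^T\Big(\max_{i\in D_t}\theta_t(i)-\theta_t(X_t)\Big),\qquad B(I)=\sum_{t=1}^{T-1}\|\theta_{t+1}-\theta_t\|_\infty .
\]

For a window size $w$, the \emph{window of round $t$} consists of rounds $1\vee(t-w),\ldots,t-1$. Let $N_t(i)$ and $S_t(i)$ be the number of plays of arm $i$ in it and their total reward. The \texttt{SW-UCB} algorithm $\SW_w$ plays an available arm that maximizes
\begin{equation}\label{eq:index}
U_t(i)=\frac{S_t(i)}{N_t(i)+\lambda}+\frac{\beta_w}{\sqrt{N_t(i)+\lambda}},
\end{equation}
where $\lambda\in[0,1]$ and $\beta_w>0$. The index is $+\infty$ if $N_t(i)+\lambda=0$, and ties go to the smaller label. This covers both the linear version ($\lambda=1$) and the $d$-armed version ($\lambda=0$) in \citet{CSZ}. We write $\SW^H_w$ for $\SW_w$ restarted from scratch every $H$ rounds, so that $\SW^T_w=\SW_w$.

The \emph{price of tuning} over a set $J$ of windows and a class $\mathcal I$ of instances is
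\[
\Price_H(J,\mathcal I)=\inf_\pi\sup_{I\in\mathcal I}\Big\{\R(\pi,I)-\min_{w\in J}\R(\SW_w^H,I)\Big\}.
\]
The infimum is over all policies. They need not use \texttt{SW-UCB} as a subroutine.

\section{Lower Bound for Two Arms and Two Windows}\label{sec:two}
Let $\mathcal I_2$ be the class of instances with $d=2$, $D_t=\{1,2\}$ for all $t$, and $\sigma=0$.

\begin{assumption}\label{ass:win}
The windows $w<w'$ satisfy $w\ge4\log_2T+2$, and each odd $v\in\{w,w'\}$ satisfies $v\ge8\beta_v^2+1$.
\end{assumption}
The usual radii for two arms are $O(\sqrt{\log T})$, so this excludes only windows of logarithmic length. It allows $w'=w+1$, and it allows $w'=T$, which is UCB with no window.

\begin{proposition}\label{prop:main}
Let Assumption \ref{ass:win} hold and $2w\le H\le T$. Put $\tau=w+2$ and $\ell=1+\lceil H/5\rceil/2$. There are distributions $\mu_w,\mu_{w'}$ on noiseless two-armed instances of $H$ rounds such that:
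\begin{enumerate}
\item[(a)] All these instances agree before round $\tau$. In round $\tau$, $\SW_w$ plays arm $1$ and $\SW_{w'}$ plays arm $2$.
\item[(b)] For $v\in\{w,w'\}$, $\SW_v$ has zero dynamic regret on every instance drawn from $\mu_v$.
\item[(c)] If a deterministic policy $\pi$ disagrees with $\SW_v$ in round $\tau$, then $|\Ex_{I\sim\mu_v}\R(\pi,I)-\ell|\le H/(10T)$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof Sketch]
Appendix \ref{app:prop} has the complete proof. We keep the two indices of $\SW_v$ nearly tied, so that a tiny perturbation of each reward dictates its next action. This steers $\SW_v$ along a random itinerary, and in designated test rounds the other arm pays about $1$ less. To predict the itinerary, one needs a weighted sum of all the perturbations in the window. The margins shrink geometrically, so a single unseen perturbation hides the sign of that sum. A policy that has missed one test can therefore only guess, and each wrong guess hides another perturbation. It recovers only after about $w/2$ correct guesses in a row.
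\end{proof}

Every policy disagrees with one of the two windows in round $\tau$, which gives our first result.

\begin{theorem}\label{thm:two}
Let Assumption \ref{ass:win} hold and $w\le T/2$. For every policy $\pi$ there is an $I\in\mathcal I_2$ with
\[
\min\{\R(\SW_w,I),\R(\SW_{w'},I)\}=0\qquad\text{and}\qquad\R(\pi,I)\ge T/20 .
\]
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:main} with $H=T$. Draw $v$ uniformly from $\{w,w'\}$ and $I$ from $\mu_v$, and condition on the internal randomness of $\pi$. By (a), $\pi$ disagrees with $\SW_v$ in round $\tau$ for exactly one value of $v$. Dynamic regret is nonnegative, so by (c) its average is at least $(\ell-1/10)/2\ge T/20$. Some instance attains at least the average, and (b) applies to it.
\end{proof}

Since the benchmark is zero, multiplying it by any factor does not help. Applying (b) and (c) to a perturbed copy of $\SW_v$ also shows that knowing the right window does not help after round $\tau$.

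\begin{corollary}\label{cor:override}
In the setting of Theorem \ref{thm:two}, let $v\in\{w,w'\}$. Let $\pi$ follow the rule \eqref{eq:index} with window $v$, except that it plays the other arm in round $w+2$. There is an $I\in\mathcal I_2$ with $\R(\SW_v,I)=0$ and $\R(\pi,I)\ge T/10$.
\end{corollary}

\section{Bandit-over-Bandit: An Optimal Tuner under Restarts}\label{sec:restart}
A restart lets the DM rejoin any window, but by Proposition \ref{prop:main} she must then commit to one of them for the block. This determines the price of tuning.

\begin{theorem}\label{thm:restart}
Let $H\le T$, and let $J$ contain windows $w<w'$ that satisfy Assumption \ref{ass:win} and $w\le H/2$. Then
\[
\tfrac1{50}\sqrt{HT}\le\Price_H(J,\mathcal I_2)\le8\sqrt{HT|J|\ln|J|},
\]
and \texttt{BOB} attains the upper bound.
\end{theorem}
\begin{proof}[Proof Sketch]
Appendix \ref{app:restart} has the complete proof. The upper bound is the argument of \citet{CSZ}. For the lower bound, a fair coin chooses between $\mu_w$ and $\mu_{w'}$ in each block. Every policy loses about $\ell$ in half of the blocks on average. The two-sided estimate in Proposition \ref{prop:main}(c) shows that the wrong window loses essentially no more than $\ell$ in a block. The luckier window is wrong in $\Omega(\sqrt{T/H})$ fewer blocks than half.
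\end{proof}

\begin{remark}[The $T^{3/4}$ Term]
For two arms, \citet{CSZ} take $H=\lfloor\sqrt{2T}\rfloor$ and a geometric grid $J$ of $O(\log T)$ windows. For large $T$ this grid meets the hypothesis, so the price of their benchmark is $\widetilde\Theta(T^{3/4})$. Our instances have variation $\Theta(T)$, so there is no conflict with the bounds in terms of $B_T$ in \citet{WL21}.
\end{remark}

\section{Extension to Gaussian Noise and Variation Budgets}\label{sec:noise}
Noise would destroy the fine perturbations used so far. We now take $\sigma=1$ and give a different construction, which depends only on coarse properties of the index.

\begin{definition}\label{def:index}
A \emph{windowed index policy} $\pi_w$ plays an available arm of largest index $U_t(i)$, where on every instance, with probability at least $1-1/T$,
\[
|U_t(i)-S_t(i)/N_t(i)|\le L/\sqrt{N_t(i)}\quad\text{for all $t,i$ with }N_t(i)\ge1 .
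\]
\end{definition}
For $d\le T$ and large $T$, this includes the $d$-armed \texttt{SW-UCB} of \citet{CSZ}, for which $\lambda=0$ and $\beta_w=\sqrt{2\ln(2dT^2)}$. It also includes sliding-window greedy and sliding-window Gaussian Thompson sampling.

\subsection{Design Intuition and Design Details}\label{sec:design}
The instance shares a secret key with $\pi_w$, stored in the empirical means of some arms. The key points to arms whose means are slightly raised. Those means spell out messages, and the next key is the bitwise sum modulo $2$ of the messages. Without the key, the DM learns only part of each message, and hence almost nothing about their sum. The difficulty is to make $\pi_w$ carry out this computation, using decision sets that reveal nothing about the key.

Fix an integer scale $W$, and assume for a large absolute constant $C$ that
\begin{equation}\label{eq:range}
d\ge CL^7,\qquad CL^2d\le W\le T/8 .
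\end{equation}
Let $q=2^b$ be the largest power of two not exceeding $d/(80L^3)$, and set
\begin{equation}\label{eq:param}
m=\Big\lfloor\frac Wd\Big\rfloor,\qquad\varepsilon=\frac{5L}{\sqrt m},\qquad M=\Big\lfloor\frac{qm}{2^{16}L^4}\Big\rfloor,\qquad r=2L .
\end{equation}
Then $b\le L$, $q\ge10$, $24\varepsilon\le1$, and $18m\le M\le qm$. We identify $\{0,\ldots,q-1\}$ with $\{0,1\}^b$. The candidate windows are $w_x=W+2xm\in[W,2W]$ for $0\le x<q$.

The \emph{score} of an arm is the average of its true means over its plays in the window, divided by $\varepsilon$. An arm with at least $m$ plays in the window \emph{holds $1$} if its score is at least $8$, and \emph{holds $0$} if its score is at most $2$. An arm with no plays in the window is \emph{fresh}. A \emph{slot at level $y$} consists of $m$ rounds with a fixed decision set, during which all $d$ arms have mean $y\varepsilon$. Slots cause no regret.

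\begin{lemma}\label{lem:good}
For a windowed index policy on any instance, the following event $\mathcal G$ has probability at least $1-2/T$. Whenever two available arms each have at least $m$ plays in the window and their scores differ by at least $1$, the arm with the lower score is not played.
\end{lemma}

The next two lemmas hold on $\mathcal G$, provided that no play of the arms involved leaves the window while they are in use.

\begin{lemma}[Gate]\label{lem:gate}
Let arms $i_1,\ldots,i_k$ hold bits and let $o$ be fresh. Offer $\{o\}$ for a slot at level $4$, then $\{o,i_1,\ldots,i_k\}$ for a slot at level $24$, and then $\{o\}$ for a slot at level $-4$. Afterwards the inputs hold the same bits. If all of them hold $0$, then $o$ has $3m$ plays and score $8$. Otherwise $o$ has $2m$ plays and score $0$. Thus $o$ holds the $\NOR$ of the inputs.
\end{lemma}

The inputs are in use only during the second slot. Gates whose inputs are already computed can be run as a \emph{layer}: all their first slots, then all their second slots, then all their third slots. A layer of any size changes the mean vector at most three times.

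\begin{lemma}[Read]\label{lem:read}
Let the bits of an address $x\in\{0,1\}^b$ and their complements be held. One layer creates $q$ \emph{probes} $p_y$ holding $\mathbf 1[y=x]$. Next offer all the probes for a \emph{read period} of $M$ rounds. In it, $p_x$ has mean $\varepsilon$ or $8\varepsilon$ according to whether a given bit is $0$ or $1$, and all other arms have mean $0$. Then the policy plays $p_x$ throughout the period, and two more gates create an arm holding the bit.
\end{lemma}

A \emph{session} with address $x$ and message $z\in\{0,1\}^{rb}$ reads the bits of $z$ one by one, with fresh probes for each. A \emph{key} is a string in $\{0,1\}^{rb}$, viewed as $r$ addresses. The random instance has two parts.
\begin{itemize}
\item \emph{Opening.} Draw an address $x_0$ and a key $K^1$ independently and uniformly. A fixed sequence of slots makes $\pi_{w_x}$ hold the bits of $x$, for every $x$. It is followed by a session with address $x_0$ and message $K^1$.
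\item \emph{Stages $k=1,\ldots,\lceil T/W\rceil$.} Write $K^k=(x_1,\ldots,x_r)$ and draw new independent uniform messages $z_1,\ldots,z_r$. For each $j$, run a session with address $x_j$ and message $z_j$. Then use gates to compute $K^{k+1}=z_1\oplus\cdots\oplus z_r$.
\end{itemize}
Each key is stored together with its complement. Appendix \ref{app:schedule} gives the opening slots and explains how arms are reused.

\subsection{Dynamic Regret Analysis}
\begin{theorem}\label{thm:noise}
There are absolute constants $C,c>0$ with the following property. Let $\sigma=1$ and let \eqref{eq:range} hold. For every policy $\pi$ there are an instance $I$ and a window $w\in\{w_0,\ldots,w_{q-1}\}$ such that every windowed index policy $\pi_w$ has $\R(\pi_w,I)\le1$, while
\[
\R(\pi,I)\ge\frac{c}{L^4}\,T\sqrt{\frac dW}\qquad\text{and}\qquad B(I)\le CL^4\,\frac{T\sqrt d}{W^{3/2}} .
\]
\end{theorem}
\begin{proof}[Proof Sketch]
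Appendices \ref{app:gadgets}--\ref{app:noise} have the complete proof. On $\mathcal G$, the policy with window $w_{x_0}$ holds every key and always plays an optimal arm. A session is too short to search its $q$ addresses. So a DM who lacks the address misses most of the raised rewards, and her posterior on the message is within expected $\ell_1$ distance $1/2$ of uniform. These distances multiply under $\oplus$. The next key is therefore within $2^{-r}\le T^{-2}$ of uniform, and her ignorance lasts through all the stages.
\end{proof}

With $d$ and $W$ as small as \eqref{eq:range} allows, the numbers of arms and of windows are polylogarithmic, and the lower bound is $\Omega(T/L^5)$. Larger $W$ gives every smaller variation budget. Let $\mathcal I(d,B_T)$ be the class of instances with $d$ arms, $\sigma=1$, and $B(I)\le B_T$.

\begin{corollary}\label{cor:budget}
For a large absolute constant $C'$, let $d\ge C'L^7$ and $C'L^4\sqrt{d/T}\le B_T\le T/d$. For \texttt{SW-UCB} with $\lambda=0$ and $\beta_w\le L$, every policy has dynamic regret $\Omega(d^{1/3}B_T^{1/3}T^{2/3}/L^{16/3})$ on some instance in $\mathcal I(d,B_T)$ where the best window has dynamic regret at most $1$. Moreover,
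\[
\Price_T\big([T],\mathcal I(d,B_T)\big)=\widetilde\Theta\big(d^{1/3}B_T^{1/3}T^{2/3}\big).
\]
\end{corollary}
The proof is in Appendix \ref{app:budget}.

\subsection{Further Remarks}
\begin{remark}[Range of Parameters]
Up to logarithmic factors, Corollary \ref{cor:budget} covers all budgets for which the minimax rate lies between $\sqrt{dT}$ and $T$. The windows in its proof are within a polylogarithmic factor of $d^{1/3}(T/B_T)^{2/3}$, the choice recommended by \citet{CSZ}. Thus even a DM who knows $B_T$ cannot fine-tune that choice.
\end{remark}
\begin{remark}[Scope]
Theorem \ref{thm:noise} uses time-varying decision sets, although they may be announced in advance. It does not cover the larger radius of order $\sqrt{d\log T}$ that is used for general linear bandits. We have not optimized the constants or the powers of $L$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The best worst-case guarantee of \texttt{SW-UCB} can be matched without tuning, but the performance of its best window on a given instance cannot. Restarts make the latter goal attainable, and \texttt{BOB} attains it at the optimal cost. We leave open whether Theorem \ref{thm:noise} holds with a fixed decision set or with only two windows, and whether Theorem \ref{thm:restart} holds under unit noise.

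\appendix
\section{Proof of Proposition \ref{prop:main}}\label{app:prop}
The inequalities $T\ge H\ge2w\ge8\log_2T+4$ give $w\ge25$ and $H\ge50$. Throughout, $\rho\in(0,1/2]$ is sufficiently small in terms of $T,H,w,w',\lambda,\beta_w,\beta_{w'}$. It does not depend on $v$ or on the policy.

\paragraph{Step 1: the common prefix.}
Let $\theta_t=(0,0)$ for $t\le w$ and $\theta_{w+1}=(\rho,\rho)$. Through round $w+1$, both algorithms see the whole history and only zero rewards, so both play $1,2,1,2,\ldots$. In round $\tau$, $\SW_w$ has dropped round $1$ and $\SW_{w'}$ has not.

If $w$ is even, arm $1$ received the reward $\rho$. Then $\SW_w$ sees equal counts and plays $1$, while $\SW_{w'}$ sees fewer plays of arm $2$ and plays $2$, since $\rho$ is small. If $w$ is odd, arm $2$ received it. Then $\SW_{w'}$ sees equal counts and plays $2$, while $\SW_w$ sees fewer plays of arm $1$ and plays $1$. This proves (a). From now on, fix $v\in\{w,w'\}$ and write $\beta=\beta_v$. All windows have size $v$.

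\paragraph{Step 2: itineraries.}
We call certain rounds \emph{singles}. If $v$ is odd, they are the rounds $jv+2$ with $j\ge1$. If $v=w$ is even, round $1$ is the only single. If $v=w'$ is even, there are none. The other rounds split uniquely into \emph{pairs} of consecutive rounds.

An \emph{itinerary} is a sequence $a\in\{1,2\}^{H+1}$ that agrees with $\SW_v$ through round $\tau$, equals $1$ on singles, and uses both arms in each pair. These requirements are consistent. If $v=w$, then $a_\tau=1$, and $\tau$ is a single or starts a pair. If $v=w'$, then $\tau$ starts a pair when $w$ is odd, and completes a pair with actions $(1,2)$ when $w$ is even. Put $\xi_t=1$ if $a_t=1$ and $\xi_t=-1$ otherwise.

For odd $v$, let $h=(v+1)/2$ and
\[
c^*=\beta(h+\lambda)\big[(h-1+\lambda)^{-1/2}-(h+\lambda)^{-1/2}\big].
\]
Then $0<c^*\le\beta/\sqrt{h-1}\le1/2$ by Assumption \ref{ass:win}. Let $c_t=c^*$ if $v$ is odd and $t$ is a single, and $c_t=0$ otherwise.

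Suppose that the actions $a_s$ were played with rewards $c_s+u_s$. For $t>\tau$ we can write
\begin{equation}\label{eq:diff}
U_t(1)-U_t(2)=F_t+Z_t,\qquad Z_t=\sum_{s=1\vee(t-v)}^{t-1}\alpha_{t,s}u_s,\qquad\alpha_{t,s}=\frac{\xi_s}{N_t(a_s)+\lambda},
\end{equation}
where $F_t$ is the value at $u=0$. The coefficients $\alpha_{t,s}$ depend only on $a_1,\ldots,a_{t-1}$, and satisfy $1/(H+1)\le|\alpha_{t,s}|\le1$.

\begin{lemma}\label{lem:sign}
For every itinerary and every $t>\tau$, we have $\xi_tF_t\ge0$.
\end{lemma}
\begin{proof}
Let $\kappa_t\in\{0,1\}$ be the number of singles in the window of $t$. It is $0$ for even $v$. Put $G_t=N_t(1)-N_t(2)-\kappa_t$. We claim that $F_t$ has the sign of $-G_t$. This is clear if $\kappa_t=0$. If $\kappa_t=1$, the window has $v$ rounds, and with $N=N_t(1)$,
\[
F_t=\frac{c^*}{N+\lambda}+\frac\beta{\sqrt{N+\lambda}}-\frac\beta{\sqrt{v-N+\lambda}} .
\]
This is strictly decreasing in $N$, and it vanishes at $N=h$, where $G_t=0$. The claim follows.

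Complete pairs contribute nothing to $G_t$, so only pairs cut by an end of the window matter.
\begin{itemize}
\item If $t$ starts a pair, then so does $1\vee(t-v)$. This follows from parity for even $v$. For odd $v$ it holds because the pattern is $v$-periodic from round $3$ on and $t\ne v+2$. Hence $G_t=0$.
\item If $t$ ends a pair, round $t-1$ contributes $-\xi_t$, and the other end contributes at most $1$ in absolute value. Hence $\xi_tG_t\le0$.
\item If $t=jv+2$ is a single, then $\xi_t=1$. For $j\ge2$ the window starts at a single and $G_t=0$. For $j=1$ it starts at round $2$ and $G_t=\xi_2=-1$.\qedhere
\end{itemize}
\end{proof}

\paragraph{Step 3: the distribution $\mu_v$.}
At each pair start after $\tau$, draw $\xi_t$ by an independent fair coin. This determines the itinerary. Independently, draw i.i.d.\ variables $V_{\tau+1},\ldots,V_{H+1}$ uniformly from $[1,2]$. Put $u_s=0$ for $s\le w$ and $u_{w+1}=\rho$. For $s=\tau,\ldots,H$ in turn, let $u_s$ be the unique solution of
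\begin{equation}\label{eq:steer}
Z_{s+1}=\xi_{s+1}\rho^{s+1}V_{s+1}.
\end{equation}
Since $|u_s|\le(H+1)(2\rho+\sum_{s'<s}|u_{s'}|)$, we have $\max_s|u_s|\le\Lambda\rho$ for some $\Lambda$ depending only on $H$. We take $\Lambda\rho\le1/2$.

Outside singles, rounds alternately start and end pairs. The number of pair starts in $(\tau,H]$ is therefore at least
\[
\tfrac12\big[(H-\tau)(1-1/v)-2\big]\ge0.24H-1.96\ge H/5 .
\]
Let $n=\lceil H/5\rceil\le H/4$. The \emph{tests} are $t_0=\tau$ and the first $n$ pair starts $t_1<\cdots<t_n$ after $\tau$. Define
\[
\theta_t(a_t)=c_t+u_t,\qquad\theta_t(3-a_t)=\begin{cases}c_t-1&\text{if $t$ is a test},\\c_t+u_t&\text{otherwise.}\end{cases}
\]
These means lie in $[-1,1]$ and extend the prefix of Step 1. By \eqref{eq:diff}, \eqref{eq:steer}, and Lemma \ref{lem:sign}, $\xi_t(U_t(1)-U_t(2))>0$ along the itinerary for all $t>\tau$. So $\SW_v$ follows the itinerary, by induction. Arm $a_t$ is always optimal, which proves (b).

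\paragraph{Step 4: one unseen reward hides the next test.}
Fix a deterministic policy with $X_\tau\ne a_\tau$. Let $E_j=\mathbf 1[X_{t_j}\ne a_{t_j}]$, so that $E_0=1$. Put $\gamma=\lfloor w/2\rfloor\ge2\log_2T$.

\begin{lemma}\label{lem:mask}
Let $j\in[n]$. Let $e=(e_0,\ldots,e_{j-1})$ be a binary string with $e_0=1$ that does not end in $\gamma$ zeros, and let $A$ be the event $(E_0,\ldots,E_{j-1})=e$. Then
\[
|\Pr(A,E_j=1)-\Pr(A,E_j=0)|\le6(H+1)\rho .
\]
\end{lemma}
\begin{proof}
Let $t=t_j$, and let $s$ be the last test that $e$ marks with a $1$. Any $v$ consecutive rounds after $\tau$ contain at least $\lfloor v/2\rfloor\ge\gamma$ pair starts. If $s<t-v$, then $e$ would end in $\gamma$ zeros. Hence $s$ lies in the window of $t$.

Condition on $\xi_1,\ldots,\xi_{t-1}$. The map from $u=(u_\tau,\ldots,u_{t-1})$ to $(Z_{\tau+1},\ldots,Z_t)$ is then a fixed triangular affine bijection. So $(\xi_t,u)$ is uniform, with respect to counting measure times Lebesgue measure, on
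\[
\Omega=\big\{(\xi_t,u):\ \xi_kZ_k\in[\rho^k,2\rho^k]\text{ for all }\tau<k\le t\big\}.
\]
Let $\Phi$ replace $\xi_t$ by $-\xi_t$ and $u_s$ by $u_s-3\xi_t\rho^t/\alpha_{t,s}$, leaving the other coordinates unchanged. It is a measure-preserving involution. It sends $\xi_tZ_t$ to $3\rho^t-\xi_tZ_t$, and so preserves the constraint for $k=t$. For $k<t$, it shifts $Z_k$ by at most $3(H+1)\rho^t$, and $Z_k$ is uniform on an interval of length $\rho^k$. Therefore $\Omega\cap\Phi(\Omega)$ has probability at least
\[
1-3(H+1)\sum_{k<t}\rho^{t-k}\ge1-6(H+1)\rho .
\]

Take a point of $\Omega\cap\Phi(\Omega)$ at which $A$ occurs. Among the means in rounds before $t$, the map $\Phi$ changes only $\theta_s(a_s)$, which the policy did not observe. The policy thus plays the same actions through round $t$. So $A$ still occurs, while $a_t$ and hence $E_j$ are flipped. The two events in the lemma therefore have equal probability within $\Omega\cap\Phi(\Omega)$. Averaging over the conditioning completes the proof.
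\end{proof}

\paragraph{Step 5: counting misses.}
Lemma \ref{lem:mask} says that each of its two probabilities is within $3(H+1)\rho$ of $\Pr(A)/2$. By induction, $(E_1,\ldots,E_n)$ equals any given string without $\gamma$ consecutive zeros with probability within $6(H+1)\rho$ of $2^{-n}$. The other strings have uniform measure at most $n2^{-\gamma}$. The law of $(E_1,\ldots,E_n)$ is thus within total variation $n2^{-\gamma}+6(H+1)2^n\rho$ of uniform.

The dynamic regret equals $\sum_{j=0}^nE_j(1+u_{t_j})$. Its expectation differs from $\ell=1+n/2$ by at most
\[
n^22^{-\gamma}+\big[6n(H+1)2^n+(n+1)\Lambda\big]\rho .
\]
The first term is at most $H^2/(16T^2)\le H/(16T)$. For small $\rho$ the total is at most $H/(10T)$, which proves (c).\qed

\section{Proof of Theorem \ref{thm:restart}}\label{app:restart}
\paragraph{Upper bound.}
With $K$ arms, $N$ rounds, and rewards in $[0,1]$ fixed in advance, EXP3 has expected regret at most $2.63\sqrt{NK\ln K}$ \citep[Corollary 3.2]{ACFS02}. On an instance in $\mathcal I_2$, the reward of $\SW^H_v$ in a block is a fixed number in $[-H,H]$. Rescale these numbers, and take $K=|J|$ and $N=\lceil T/H\rceil\le2T/H$. The overhead of \texttt{BOB} is then at most $2H\cdot2.63\sqrt{NK\ln K}\le8\sqrt{HT|J|\ln|J|}$.

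\paragraph{Lower bound.}
Let $k=\lfloor T/H\rfloor\ge T/(2H)$ and $\delta=H/(10T)$, so that $k\delta\le1/10$. Independently for each $i\in[k]$, draw $v_i$ uniformly from $\{w,w'\}$ and draw block $i$ from $\mu_{v_i}$. Any remaining rounds have zero rewards.

Conditionally on its internal randomness and on the earlier blocks, a policy acts deterministically in block $i$, and it disagrees with $\SW_{v_i}$ in round $\tau$ of the block with probability $1/2$. Hence $\Ex_I\R(\pi,I)\ge k(\ell-\delta)/2$.

Let $A$ be the number of blocks with $v_i=w$. By Proposition \ref{prop:main}, given $v_1,\ldots,v_k$, the expected dynamic regrets of $\SW^H_w$ and $\SW^H_{w'}$ are at most $(k-A)(\ell+\delta)$ and $A(\ell+\delta)$. The variable $S=2A-k$ is a sum of $k$ independent signs. H\"older's inequality gives $\Ex|S|\ge(\Ex S^2)^{3/2}/(\Ex S^4)^{1/2}\ge\sqrt{k/3}$. Therefore
\[
\Ex_I\min_{v\in J}\R(\SW_v^H,I)\le(\ell+\delta)\,\Ex\min\{A,k-A\}\le(\ell+\delta)\Big(\frac k2-\sqrt{\frac k{12}}\Big).
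\]
Subtracting, and using $\ell\ge1+H/10$, we find that the price is at least
\[
\ell\sqrt{k/12}-k\delta\ge\frac H{10}\sqrt{\frac T{24H}}\ge\frac{\sqrt{HT}}{50}.\tag*{\qed}
\]

\section{Proofs of Lemmas \ref{lem:good}, \ref{lem:gate}, and \ref{lem:read}}\label{app:gadgets}
\begin{proof}[Proof of Lemma \ref{lem:good}]
Generate the noise from an i.i.d.\ array whose $(i,j)$ entry is used at the $j$th play of arm $i$. The plays of an arm in a window correspond to an interval of indices $j$. With probability at least $1-2dT^2e^{-L^2/2}\ge1-1/T$, for every arm and every interval of length $N$, the average noise is at most $L/\sqrt N$ in absolute value. Here we use that \eqref{eq:range} forces $d\le T$ and $T$ large. Intersect this event with the one in Definition \ref{def:index}. The index of an arm with at least $m$ plays in the window is then within $2L/\sqrt m=0.4\varepsilon$ of $\varepsilon$ times its score, which implies $\mathcal G$.
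\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gate}]
After the first slot, $o$ has $m$ plays and score $4$. If every input holds $0$, then $o$ leads by at least $2$ throughout the second slot, and is played in all its rounds. Its final score is $(4+24-4)/3=8$. Otherwise some input has score at least $8$, and plays at level $24$ keep such a score at least $8$. Then neither $o$ nor any input holding $0$ is played in the second slot. The final score of $o$ is $(4-4)/2=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:read}]
For each coordinate $k$, one of the stored arms holds $\mathbf 1[x_k\ne y_k]$. Let $p_y$ be the $\NOR$ of these $b$ arms. By Lemma \ref{lem:gate}, $p_x$ has $3m$ plays and score $8$, and the other probes have score $0$. The score of $p_x$ stays at least $1$ during the read period, so $p_x$ is played throughout. Its final score is $8$ if the bit is $1$. If the bit is $0$, it is $(24m+M)/(3m+M)\le2$, because $M\ge18m$. The bit is thus the OR of all the probes, which two $\NOR$ gates compute.
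\end{proof}

\section{Details of the Instance in Theorem \ref{thm:noise}}\label{app:schedule}
Split the arms into nine pools of $8L^3q\le d/10$ arms each, and keep one further arm as a spare. An \emph{idle} round offers only the spare arm, with all means zero.

\paragraph{Stages.}
A stage has $r^2b\le4L^3$ reads. Each read needs $q$ probes, and accounts for at most ten other gates: two in Lemma \ref{lem:read}, five for a two-input exclusive-or, and one for a complement. A stage therefore needs at most $4L^3(q+10)\le8L^3q$ fresh arms. It lasts at most
\[
4L^3\big(3m(q+10)+M\big)\le28L^3qm\le0.35W
\]
rounds, and we pad it with idle rounds to length $P=\lfloor W/2\rfloor$. The probes of each read form one layer, so the mean vector changes $O(L^3)$ times in a stage.

Stage $k$ takes its fresh arms from pool $k\bmod8$. They are offered only in stages $k$ and $k+1$. Since $2P\le W$, none of these plays leaves the window while the arms are in use. The arms then rest for $6P\ge2W$ rounds, and so are fresh again in stage $k+8$. Both statements hold for every window size in $[W,2W]$.

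\paragraph{Opening.}
The opening uses the ninth pool. Choose marker arms $g_1,\ldots,g_{q-1}$ and proceed as follows.
\begin{enumerate}
\item Offer $\{g_{q-1}\},\ldots,\{g_1\}$ in this order, each for a slot at level $16$.
\item Idle for $W-2(q-1)m$ rounds.
\item Offer each marker alone for a slot at level $0$.
\item Run a layer of gates $h_y=\NOR(g_y)$ in the order $y=1,\ldots,q-1$.
\end{enumerate}
The level-$16$ slot of $g_y$ is preceded by $(q-1-y)m$ rounds. The second slot of its gate is preceded by $W+(q+y-2)m$ rounds. The lag between a round of the former and a round of the latter thus lies strictly between $w_{y-1}$ and $w_y$.

Now let the window size be $w_x$. If $x\ge y$, the level-$16$ slot stays inside the window during the second slot of the gate, and $g_y$ enters that slot with score $8$. If $x<y$, it is entirely outside, and $g_y$ has score $0$. On $\mathcal G$, Lemma \ref{lem:gate} shows that $h_y$ holds $\mathbf 1[x<y]$. The markers are never offered again.

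Four more layers produce the bits of $x$. The first computes $\bar h_y=\NOR(h_y)$. The second computes $f_y=\NOR(h_y,\bar h_{y+1})=\mathbf 1[x=y]$ for $0\le y<q$, omitting the undefined inputs $h_0$ and $\bar h_q$. The third computes the complement of bit $k$ as the $\NOR$ of the $f_y$ with $y_k=1$, and the fourth negates it. The opening ends with the session for $(x_0,K^1)$ and a layer that complements $K^1$.

The opening needs at most $4q+2b+rb(q+10)\le8L^3q$ arms, and changes the mean vector $O(L^2)$ times. Its part after the idle rounds lasts at most $28L^3qm\le0.35W$ rounds. No play made in that part therefore leaves the window before stage $1$ ends. The opening and the stages together last at most $2W+\lceil T/W\rceil W/2\le T$ rounds, and the remaining rounds are idle.

All decision sets, and all means outside read periods, are the same for every draw of $x_0$, $K^1$, and the messages.

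\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
\paragraph{The variation and the good window.}
The mean vector changes $O(L^3T/W)$ times, each time by at most $28\varepsilon$. Since $m\ge W/(2d)$, every instance has $B(I)=O(L^4T\sqrt d/W^{3/2})$, with an implied constant that does not depend on $C$.

Let $w=w_{x_0}$. On $\mathcal G$, the opening makes $\pi_w$ hold $x_0$ and then $K^1$. By induction with Lemmas \ref{lem:gate} and \ref{lem:read}, it holds $K^k$ in stage $k$, and it plays the optimal arm in every read period. All arms are optimal in the other rounds. Gaps never exceed $8\varepsilon\le1/3$, so $\R(\pi_w,I)\le(2/T)(T/3)<1$.

It remains to bound the average of $\R(\pi,I)$ over the random instance from below. By conditioning on its internal randomness, we may take $\pi$ to be deterministic. Call a round of a read period a \emph{hit} if $\pi$ plays the probe with positive mean.

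\begin{lemma}[One Session]\label{lem:session}
Fix any history before a session, and suppose that its address and message $(x,z)$ are uniform given this history. Let $O$ be the observations of $\pi$ in the session, and let $\nu$ be the posterior law of $z$ given $O$. There is a law $Q$ such that $(x,z,O)$ is within total variation $1/8$ of $\Unif\otimes Q$. Moreover, the expected fraction of hits is at most $1/4$, and $\Ex\|\nu-\Unif\|_1\le1/2$.
\end{lemma}
\begin{proof}
Let $P_{x,z}$ be the law of $O$ given $(x,z)$, and let $Q$ be its law when all means in read periods are zero. Let $n_y$ count the plays of probes labeled $y$ in read periods, so that $\sum_yn_y=rbM$. The chain rule for Gaussian observations gives $\mathrm{KL}(Q\|P_{x,z})\le\frac12(8\varepsilon)^2\Ex_Qn_x$. By \eqref{eq:param}, the average over $(x,z)$ is at most
\[
\frac{32\varepsilon^2rbM}q\le32\cdot\frac{25L^2}m\cdot2L^2\cdot\frac m{2^{16}L^4}<\frac1{32}.
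\]
Pinsker's inequality gives the first claim. Under $\Unif\otimes Q$, the expected fraction of hits is $1/q\le1/8$, which gives the second. For the third, write $P_{zO}$ and $P_O$ for the laws of $(z,O)$ and $O$. Then
\[
\Ex\|\nu-\Unif\|_1=\|P_{zO}-\Unif\otimes P_O\|_1\le\|P_{zO}-\Unif\otimes Q\|_1+\|Q-P_O\|_1\le\tfrac14+\tfrac14.\qedhere
\]
\end{proof}

\begin{lemma}[One Stage]\label{lem:stage}
Suppose that $K^k$ is uniform and independent of the history before stage $k$. Then the expected fraction of hits in the stage is at most $1/4$. The posterior law $\nu$ of $K^{k+1}$ after the stage satisfies $\Ex\|\nu-\Unif\|_1\le T^{-2}$.
\end{lemma}
\begin{proof}
Given the earlier history, the pairs $(x_j,z_j)$ are independent and uniform. Actions are functions of past observations, so the likelihood of the stage's observations is a product in which $(x_j,z_j)$ appears only in the factor for session $j$. Consequently, $(x_j,z_j)$ is still uniform when session $j$ starts, and Lemma \ref{lem:session} applies to every session. This gives the bound on hits.

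The factorization also shows that the messages are independent under the final posterior, and that the posterior $\nu_j$ of $z_j$ is determined by the end of session $j$. So $\nu=\nu_1*\cdots*\nu_r$, with convolution taken in $(\{0,1\}^{rb},\oplus)$. Convolving any law with $\Unif$ gives $\Unif$. Hence
\[
\|\nu-\Unif\|_1=\|(\nu_1-\Unif)*\cdots*(\nu_r-\Unif)\|_1\le\prod_{j=1}^r\|\nu_j-\Unif\|_1 .
\]
Each factor has conditional expectation at most $1/2$ given the history before its session. The product thus has expectation at most $2^{-r}\le T^{-2}$.
\end{proof}

\paragraph{All stages.}
Consider the joint law of $K^k$ and the history before stage $k$. Let $\delta_k$ be its total variation distance from the set of laws under which the key is uniform and independent of the history. The observations before the opening session are independent of $(x_0,K^1)$. Lemma \ref{lem:session} therefore gives $\delta_1\le1/8$.

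Stage $k$ is a Markov kernel from the current history and key to the next history and key. Kernels do not increase total variation, so Lemma \ref{lem:stage} gives $\delta_{k+1}\le\delta_k+T^{-2}$. Thus $\delta_k\le1/4$ for all $k$, and the expected fraction of hits in each stage is at most $1/4+\delta_k\le1/2$.

Every round of a read period that is not a hit costs at least $\varepsilon$. Using $q>d/(160L^3)$ and $m\ge W/(2d)$, we obtain
\[
\Ex_I\R(\pi,I)\ge\frac TW\cdot\frac{\varepsilon r^2bM}2=\Omega\Big(\frac TW\cdot\frac{q\sqrt m}L\Big)=\Omega\Big(\frac T{L^4}\sqrt{\frac dW}\Big).
\]
Some instance attains at least this average.\qed

\section{Proof of Corollary \ref{cor:budget}}\label{app:budget}
Take $W=\lceil C(L^4T\sqrt d/B_T)^{2/3}\rceil$, with $C\ge1$ as in Theorem \ref{thm:noise}. The bound $B_T\le T/d$ gives $W\ge CL^2d$. The lower bound on $B_T$ gives $W\le T/8$ when $C'$ is large. Theorem \ref{thm:noise} then provides an instance with $B(I)\le B_T$ on which some window has dynamic regret at most $1$, while
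\[
\R(\pi,I)\ge cL^{-4}T\sqrt{d/W}=\Omega\big(d^{1/3}B_T^{1/3}T^{2/3}/L^{16/3}\big).
\]

For the upper bound, the price is at most the worst-case dynamic regret of any one policy. We recall the argument of \citet{CSZ}, which does not require all arms to be available. Run $\SW_w$ with $\lambda=0$, $\beta_w=L$, and $w=\lceil d^{1/3}(T/B_T)^{2/3}\rceil\in[d,T]$. On the noise event in the proof of Lemma \ref{lem:good}, optimism bounds the regret of round $t$ by
\[
2\sum_{s=1\vee(t-w)}^{t-1}\|\theta_{s+1}-\theta_s\|_\infty+\frac{2L}{\sqrt{N_t(X_t)\vee1}} .
\]
The first terms sum to at most $2wB_T$. Within any $w$ consecutive rounds, the $j$th play of an arm has $N_t(X_t)\ge j-1$, so the second terms sum to $O(L\sqrt{dw})$ there. The dynamic regret is thus $O(wB_T+LT\sqrt{d/w})=\widetilde O(d^{1/3}B_T^{1/3}T^{2/3})$.\qed

\end{document}
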